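\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\EE}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\EEst}[2]{\mathbb{E}\left[{#1}\ \middle|\ {#2}\right]}
\newcommand{\Ep}[2]{\mathbb{E}_{{#1}}\left[{#2}\right]}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\PPst}[2]{\mathbb{P}\left\{{#1}\ \middle|\ {#2}\right\}}
\newcommand{\One}[1]{\mathbf{1}\left\{{#1}\right\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\indep}{\perp \!\!\! \perp}

\begin{document}

\title{A Short Proof of Identification of Counterfactual Functionals\\ under a Multiplicative IV Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An instrumental variable (IV) is called multiplicative when the probability of treatment factors into a term for the instrument and a term for the hidden confounders. \citet{lee2025} showed that such an instrument identifies every moment of the treatment-free outcome among the treated, and hence its distribution and quantiles. In this work, we prove their theorem in full generality from one identity. The mean of a residual built from the observed Wald ratio is the same in the two instrument arms. It is also proportional to a factor that differs between the arms, so it is zero. The argument needs no property of the confounders or of the counterfactual outcome within the treated group. We also give a short derivation of the efficient influence function and its remainder.
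\end{abstract}

\section{Introduction}

When treatment is chosen for reasons that are not recorded, the untreated are a poor guide to what would have happened to the treated. An instrumental variable helps by shifting treatment independently of those reasons. In a job training study, for instance, the offer of a place may be randomized even though attendance depends on motivation. An instrument alone generally gives only bounds, however, and point identification rests on a further condition.

One such condition is the \emph{multiplicative IV model} \citep{hernan2006,liu2025}, in which the instrument rescales the chance of treatment by the same factor at every level of the hidden confounders. The main theorem of \citet[Theorem~1]{lee2025} states that this model identifies the mean, among the treated, of an arbitrary function of the treatment-free outcome. Their estimators and confidence sets are all built on that formula.

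In this work, we give a simpler proof of the theorem. The existing proof first works out how the confounders are distributed among the treated, and then arrives at the identifying ratio. We start from the ratio and show that its error must vanish.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm. A conditional expectation $\EEst{H}{X}$ is defined wherever $\EEst{\|H\|}{X}<\infty$, and $\EEst{H}{Z=z,X}$ means $\EEst{H\One{Z=z}}{X}/\PPst{Z=z}{X}$. All functions are measurable, and equalities between random variables hold almost surely.

\subsection{Problem setup}

The setting is that of \citet{lee2025}. An observation $O=(X,Z,A,Y)\sim P$ consists of covariates $X$, an instrument $Z\in\{0,1\}$, a treatment $A\in\{0,1\}$, and a real outcome $Y$. The hidden confounders are $U$, and the potential outcomes are $Y^{a=0}$ and $Y^{a=1}$.

\begin{assumption}\label{asm:iv}
The following conditions hold.
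\begin{enumerate}
\item Consistency: $Y=(1-A)Y^{a=0}+AY^{a=1}$.
\item Weak ignorability and exclusion: $(A,Z)\indep Y^{a=0}\mid X,U$.
\item IV independence: $U\indep Z\mid X$.
\end{enumerate}
\end{assumption}

The target parameter is the value of $\beta$ that solves
\begin{equation}\label{eqn:moment}
\EEst{M(Y^{a=0},\beta)}{A=1}=0
\end{equation}
for a given $\R^d$-valued function $M$. For example, $M(y,\beta)=y-\beta$ gives the counterfactual mean of the treated, and $M(y,\beta)=\One{y\le\beta}-q$ gives a $q$-quantile when their counterfactual distribution is continuous. It suffices to identify the left side of~\eqref{eqn:moment} for each $\beta$. We therefore fix $\beta$ and write
\[
W=M(Y^{a=0},\beta),\qquad V=(1-A)\,M(Y,\beta).
\]
The variable $V$ is observed, and consistency gives $W=AW+V$.

\subsection{Main contributions}
The theorems below are due to \citet{lee2025}. Our contributions concern their proofs.

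\paragraph{Identification from one identity.}
We prove the identification theorem by evaluating one conditional mean in two ways. The proof uses only the tower property and invokes no earlier result.

\paragraph{The influence function from its remainder.}
The cancellation used for identification also yields the second-order remainder. The efficient influence function follows from that formula, without differentiating the functional term by term.

\subsection{Related work}\label{sec:related}

The proof in \citet{lee2025} has three intermediate steps. It shows that the risk ratio of $Z$ on $A$ is the same given $(U,X)$ as given $X$. It then shows that $U\indep Z\mid A=1,X$. Finally, it applies Bayes' rule twice to turn a weighted population average into an average over the treated. The second step is an instance of the fact that multiplicative selection on a common effect keeps independent causes independent \citep{hernan2004,shahar2017}.

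The shortest earlier route that we know goes back to \citet{hernan2006}; see also the account in \citet{liu2026}. Assuming latent ignorability for both potential outcomes, they show that the multiplicative model makes the effect on the treated equal across instrument arms. Under that homogeneity condition, \citet{robins1994} identifies the effect by a Wald ratio. These two steps also give Theorem~\ref{thm:id} when applied to the outcome $V$, whose potential outcomes are $W$ and $0$. We borrow from Robins the device of subtracting a multiple of the treatment so that the mean outcome no longer depends on the instrument. The product structure that we use is the one behind all of these results. Our change is to apply it directly to the residual of the observed ratio, which removes the homogeneity step.

\citet{liu2025} introduced the single-arm Wald ratio and proved identification of the counterfactual mean under weak ignorability. Later extensions cover missing data and general instruments \citep{zhang2025,chen2025}, and possibly invalid instruments \citep{liu2026,chen2026}. Our comparison is with the two routes described above, and does not cover the supplementary proofs of the papers in this paragraph.

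For the remainder, \citet{lee2025} adapt a calculation of \citet{levis2024}, and ours is a shortened version of it. Recovering an influence function from an expansion with a quadratic remainder is a standard technique; see \citet{kennedy2022}.

\section{Main results}

Section~\ref{sec:id} states the identification theorem and the identity that proves it. Section~\ref{sec:eif} treats the influence function. Complete proofs are in Appendix~\ref{sec:proofs}.

\subsection{Multiplicative IV model}\label{sec:id}

\begin{assumption}[Multiplicative IV]\label{asm:miv}
For some functions $g_1$ and $g_2$ with values in $[0,1]$,
\[
\PPst{A=1}{Z,U,X}=g_1(Z,X)\,g_2(U,X).
\]
\end{assumption}

\citet{lee2025} also impose the normalization $g_1(0,X)=1$, which we do not need. Suppressing the arguments $X$ and $\beta$, define
\[
\pi_z=\PPst{Z=z}{X},\quad \rho=\PPst{A=1}{X},\quad \lambda_z=\EEst{A}{Z=z,X},\quad \mu_z=\EEst{V}{Z=z,X},
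\]
and
\[
\delta^{M,A}=\mu_1-\mu_0,\qquad \delta^A=\lambda_1-\lambda_0,\qquad \delta=\delta^{M,A}/\delta^A.
\]
We will use the definition of the Wald ratio $\delta$ in the form
\begin{equation}\label{eqn:balance}
\mu_1-\delta\lambda_1=\mu_0-\delta\lambda_0.
\end{equation}

The original statement implicitly requires its terms to be defined, and we require nothing more. For the target, this means $\PP{A=1}>0$ and $\EE{A\|W\|}<\infty$. For the ratio, it means that $0<\pi_1<1$, $\EEst{\|V\|}{X}<\infty$ and $\delta^A\ne0$ on the event $\{\rho>0\}$. The ratio receives no weight on $\{\rho=0\}$, and we set it to zero there.

\begin{theorem}[{\citealp[Theorem~1]{lee2025}}]\label{thm:id}
Under Assumptions~\ref{asm:iv} and~\ref{asm:miv},
\[
\EEst{M(Y^{a=0},\beta)}{A=1}
=-\EEst{\frac{\delta^{M,A}}{\delta^A}}{A=1}
=-\EE{\frac{\delta^{M,A}}{\delta^A}\cdot\frac{\PPst{A=1}{X}}{\PP{A=1}}}.
\]
\end{theorem}

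The theorem says that the residual $A(W+\delta)$ has mean zero. The proof rests on the identity
\begin{equation}\label{eqn:key}
g_1(z,X)\,\EEst{g_2(U,X)(W+\delta)}{X}
\;=\;\EEst{A(W+\delta)}{Z=z,X}
\;=\;\EEst{W}{X}-(\mu_z-\delta\lambda_z).
\end{equation}
By~\eqref{eqn:balance}, the right side is the same for $z=0$ and $z=1$. On the left, $g_1(z,X)$ changes with $z$ because the instrument is relevant. Hence all three expressions are zero. Table~\ref{tab:proofs} lists the steps that this replaces.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\centering
\begin{tabular}{|p{0.30\textwidth}|p{0.60\textwidth}|}
\hline
Proof & Intermediate statements\\
\hline\hline
\citet{lee2025} & The latent and observed risk ratios agree; $U\indep Z\mid A=1,X$; a weighted population mean is proportional to the mean among the treated.\\
\hline
\citet{hernan2006} with \citet{robins1994} & $\EEst{W}{A=1,Z=z,X}$ is free of $z$; its common value is determined by the Wald equation.\\
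\hline
This work & Identity~\eqref{eqn:key}.\\
\hline
\end{tabular}
\caption{Three routes to Theorem~\ref{thm:id}. The last conditions on $A=1$ only in its final division by $\PP{A=1}$.}
\label{tab:proofs}
\end{table}

\begin{remark}
The proof never divides by $\lambda_z$, $g_1$ or $g_2$. It therefore applies without change when some latent strata are never treated, and under one-sided noncompliance, where $g_1(0,X)=0$.
\end{remark}

\subsection{Efficient influence function of the moment equation}\label{sec:eif}

By Theorem~\ref{thm:id}, equation~\eqref{eqn:moment} is equivalent to $h(P)=0$, where $h(P)=\Ep{P}{\rho\delta}$ and $\beta$ is again suppressed. Define
\[
\dot h(O,P)=A\delta-h(P)+\frac{\rho}{\delta^A}\cdot\frac{2Z-1}{\pi_Z}\cdot\big(V-\mu_Z-(A-\lambda_Z)\delta\big).
\]
For a second distribution $\bar P$, whose nuisance functions carry bars, let
\[
R(\bar P,P)=h(\bar P)-h(P)+\Ep{P}{\dot h(O,\bar P)},\qquad
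e_z=(\bar\mu_z-\mu_z)-\bar\delta(\bar\lambda_z-\lambda_z).
\]

We work in the nonparametric model, with the usual paths $dP_t=(1+ts)\,dP$ for bounded, mean-zero scores $s(O)$. The efficient influence function is the mean-zero $\varphi\in L^2(P)$ that satisfies $\frac{d}{dt}h(P_t)|_{t=0}=\Ep{P}{\varphi s}$ for every such $s$. It is unique because these scores are dense among the mean-zero functions in $L^2(P)$. \citet{lee2025} leave the regularity conditions for this derivative implicit, and we state standard ones.

\begin{theorem}[{\citealp[Theorem~2]{lee2025}}]\label{thm:eif}
Whenever the nuisance functions and their ratios are defined $P$-almost surely and the terms of $R(\bar P,P)$ are finite,
\begin{equation}\label{eqn:rem}
R(\bar P,P)=\Ep{P}{(\bar\delta-\delta)\left(\frac{\bar\rho}{\bar\delta^A}(\bar\delta^A-\delta^A)-(\bar\rho-\rho)\right)
+\frac{\bar\rho}{\bar\delta^A}(\bar\pi_1-\pi_1)\left(\frac{e_1}{\bar\pi_1}+\frac{e_0}{\bar\pi_0}\right)}.
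\end{equation}
If $\Ep{P}{\|V\|^2}<\infty$ and $\pi_0$, $\pi_1$ and $|\delta^A|$ are bounded away from zero, then $\dot h(O,P)$ is the efficient influence function of $h$ at $P$.
\end{theorem}

\section{Discussion}

In this work, we reduced identification under the multiplicative IV model to the identity~\eqref{eqn:key}. The core IV conditions make the mean residual equal across arms, the multiplicative model makes it proportional to $g_1$, and relevance leaves zero as the only possibility. The coverage guarantees of \citet{lee2025} come from combining~\eqref{eqn:rem} with the cross-fitting theory of \citet{chernozhukov2018}, and we have not revisited that step. It would be interesting to know whether a similar residual argument shortens the proofs for instruments that violate the exclusion restriction.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:id}}

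Work on $\{\rho>0\}$, where $W=AW+V$ is integrable given $X$. By weak ignorability, conditioning on $W$ does not change the law of $(A,Z)$ given $(U,X)$. IV independence and Assumption~\ref{asm:miv} therefore read
\begin{equation}\label{eqn:model}
\PPst{Z=z}{W,U,X}=\pi_z,\qquad
\PPst{A=1,Z=z}{W,U,X}=\pi_z\,g_1(z,X)\,g_2(U,X).
\end{equation}
Multiply the second formula by $(W+\delta)/\pi_z$ and take expectations given $X$. This is the left equality in~\eqref{eqn:key}. The first formula gives $\EEst{W}{Z=z,X}=\EEst{W}{X}$, and the right equality in~\eqref{eqn:key} follows from $A(W+\delta)=W-(V-\delta A)$.

By~\eqref{eqn:balance}, the right side of~\eqref{eqn:key} does not depend on $z$. However, $g_1(0,X)\neq g_1(1,X)$, since otherwise~\eqref{eqn:model} would give $\lambda_0=\lambda_1$. The expectation on the left of~\eqref{eqn:key} is thus zero, and so the middle term is zero for both $z$. Averaging over $Z$ gives
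\[
\EEst{AW}{X}=-\rho\delta,
\]
which also holds trivially on $\{\rho=0\}$. In particular, $\EE{A\|\delta\|}=\EE{\rho\|\delta\|}\le\EE{A\|W\|}<\infty$. Hence $\EE{AW}=-\EE{A\delta}=-\EE{\rho\delta}$, and dividing by $\PP{A=1}$ proves both equalities. \qed

\subsection{Proof of Theorem~\ref{thm:eif}}

Under $P$, the variable $V-\bar\mu_Z-(A-\bar\lambda_Z)\bar\delta$ has mean $-e_z$ given $Z=z$ and $X$. Therefore
\[
R(\bar P,P)=\Ep{P}{(\bar\delta-\delta)\rho-\frac{\bar\rho}{\bar\delta^A}\left(\frac{\pi_1}{\bar\pi_1}e_1-\frac{\pi_0}{\bar\pi_0}e_0\right)}.
\]
Equation~\eqref{eqn:balance} for $\bar P$ gives $e_1-e_0=(\bar\delta-\delta)\delta^A$. Since $\pi_0-\bar\pi_0=\bar\pi_1-\pi_1$, it follows that
\[
\frac{\pi_1}{\bar\pi_1}e_1-\frac{\pi_0}{\bar\pi_0}e_0
=(\bar\delta-\delta)\delta^A-(\bar\pi_1-\pi_1)\left(\frac{e_1}{\bar\pi_1}+\frac{e_0}{\bar\pi_0}\right).
\]
Substitution proves~\eqref{eqn:rem}, because the coefficient of $\bar\delta-\delta$ there equals $\rho-\bar\rho\,\delta^A/\bar\delta^A$.

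For the second claim, the stated conditions put $\mu_z$, $\delta$ and $\dot h(O,P)$ in $L^2(P)$. Taking $\bar P=P$ in~\eqref{eqn:rem} shows that $\dot h(O,P)$ has mean zero. Along a path $dP_t=(1+ts)\,dP$, the definition of $R$ then gives
\[
h(P_t)-h(P)=t\,\Ep{P}{\dot h(O,P)\,s}-R(P,P_t),
\]
so it remains to show that $R(P,P_t)=O(t^2)$. For $H\in L^2(P)$ and $G=X$ or $G=(Z,X)$,
\[
\mathbb{E}_{P_t}[H\mid G]-\mathbb{E}_{P}[H\mid G]=\frac{t\operatorname{Cov}_P(H,s\mid G)}{1+t\,\mathbb{E}_P[s\mid G]}.
\]
Thus $\pi_z$, $\lambda_z$ and $\rho$ change by $O(|t|)$ uniformly. Since $\pi_z$ is bounded away from zero, $\mu_z$ changes by $O(|t|)$ in $L^2(P)$. For small $t$, the denominator $\delta^A$ stays bounded away from zero, so $h(P_t)$ is finite, and both $e_z$ and the change in $\delta$ are $O(|t|)$ in $L^2(P)$. For the pair $(P,P_t)$, each term of~\eqref{eqn:rem} is therefore the product of a factor that is $O(|t|)$ uniformly and a factor that is $O(|t|)$ in $L^2(P)$. As $dP_t/dP\le2$ for small $t$, we obtain $R(P,P_t)=O(t^2)$. \qed

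\end{document}
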